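# SMOOTHED ISOTONIC REGRESSION WITH SEVERAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth monotone estimator of a regression function is obtained by applying a kernel to the least-squares isotonic fit. With one covariate this estimator is known to behave like an ordinary kernel estimator. We study $d\ge2$ covariates. We assume a random design with a smooth positive density, i.i.d. errors with a regular density (normal errors, for example) and a $C^2$ regression function with positive partial derivatives. The bias of the isotonic fit at an interior point is shown to be $O(n^{-1/d})$, with an extra logarithm when $d=2$. For $d=2$ and $3$ the smoothed fit is asymptotically normal at the optimal rate, with the bias and variance of the local linear estimator. For $d=4$ it still attains the optimal rate. For every $d\ge5$ an example shows that it can fail to do so.

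*AMS 2020 subject classifications.* Primary 62G08; secondary 62G20, 60F05.

*Key words and phrases.* Multivariate isotonic regression, kernel smoothing, bias, asymptotic normality.

## 1. Introduction

Suppose that $Y_i=m(X_i)+\varepsilon_i$, $1\le i\le n$, where the pairs $(X_i,\varepsilon_i)$ are i.i.d., $X_1$ has density $g$ on $Q=[0,1]^d$, and $m$ is nondecreasing in each coordinate. Write $x\le x'$ for the coordinatewise order. A set is called upper if its indicator is nondecreasing, and lower if its complement is upper. A vector $(f_i)$ is isotonic if $f_i\le f_j$ whenever $X_i\le X_j$. The isotonic regression $(\theta_i)$ is the isotonic vector nearest to $(Y_i)$ in the least-squares sense. It is given by

$$\theta_i=\max_{U\ni X_i}\ \min_{\Lambda\ni X_i}\ \operatorname{Av}\{Y_j: X_j\in U\cap\Lambda\},\tag{1.1}$$

where $U$ ranges over upper sets, $\Lambda$ ranges over lower sets and Av denotes the average [Robertson, Wright and Dykstra (1988)].

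For $d=1$, Mukerjee (1988) proposed smoothing this fit with a kernel, so as to obtain a monotone estimator with the properties of a kernel estimator. He proved asymptotic normality for the rectangular kernel and left other kernels open in his Remark 4.3. The univariate problem is now well understood; see Mammen (1991), Durot and Lopuhaä (2014) and Groeneboom and Jongbloed (2023). That theory rests on the representation of the fit as the slope of a greatest convex minorant, which is not available when $d\ge2$.

For several covariates, Hanson, Pledger and Wright (1973) studied consistency of (1.1). Global risk bounds were obtained by Chatterjee, Guntuboyina and Sen (2018), Han, Wang, Chatterjee and Samworth (2019) and Han (2021). They give a worst-case error of order $n^{-1/(2d)}$, apart from logarithms. Han and Zhang (2020) found a limit distribution, with error of order $n^{-1/(d+2)}$, for a different estimator in which the sets $U\cap\Lambda$ are restricted to rectangles. Westling, van der Laan and Carone (2020) treat the reverse procedure, in which one smooths first. We know of no published limit distribution for the smoothed least-squares fit when $d\ge2$.

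The difficulty is the bias. Both orders just quoted are larger than the optimal error $n^{-2/(d+4)}$ for twice differentiable functions [Stone (1980)]. Smoothing can average out the fluctuations of (1.1), but it does not remove a systematic error. For $d=1$ the bias has been bounded by Banerjee, Durot and Sen (2019) and by Dai, Song, Barber and Raskutti (2020). For $d\ge2$ put

$$\lambda_n=n^{-1/2}\log n\quad\text{if }d=2,\qquad \lambda_n=n^{-1/d}\quad\text{if }d\ge3.\tag{1.2}$$

We work at interior points near which $m$ and $g$ are $C^2$ and $g$ and the partial derivatives of $m$ are positive. The errors are independent of the design and satisfy condition (2.2) below. Our results are as follows.

(i) The pointwise bias of the isotonic regression is $O(\lambda_n)$ (Theorem 3.4). This order cannot be improved when $d\ge3$ (Theorem 5.1).

(ii) For $d=2$ and $3$ the smoothed fit is asymptotically normal over a range of bandwidths that includes the optimal one. For $d=4$ it still has the optimal rate (Theorem 4.2).

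(iii) For $d\ge5$ there is a smooth $m$ for which its integrated squared bias is at least of order $n^{-2/d}$, so that the optimal rate is lost. This holds for every symmetric, compactly supported density used as kernel and every nonrandom bandwidth sequence tending to $0$ (Theorem 5.1).

It is easy to bound an *average* of the bias over a fixed region. To reach a single point we construct a reference problem in which every point of a fixed cube can be compared with the given point, and we then average over that cube.

Several of the devices are borrowed. Touching a function by a barrier is standard in the theory of viscosity solutions. Volume-preserving diagonal maps and the geometric mean are familiar from the study of longest chains [Aldous and Diaconis (1995); Calder, Esedoḡlu and Hero (2014)]. Lemma 3.3 trades one parameter against another in the manner of Aizenman and Grimmett (1991). The averaging over a small perturbation in Section 4 is used in spin glass theory [Ghirlanda and Guerra (1998)].

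## 2. The estimator

From now on $d\ge2$. Let $m_n^*$ be any measurably chosen nondecreasing function on $Q$ such that $m_n^*(X_i)=\theta_i$ and $\min Y_i\le m_n^*\le\max Y_i$. Outside $Q$ give it its value at the nearest point of $Q$. Let $k$ be a kernel with compact support, let $b=b_n\to0$ be nonrandom, and put $k_b(t)=b^{-d}k(t/b)$. The estimator is

$$m_n(x)=(k_b*m_n^*)(x)=\int k_b(x-t)\,m_n^*(t)\,dt.\tag{2.1}$$

REMARK 2.1. If $k$ is a density, then $m_n$ is nondecreasing for every sample and is at least as smooth as $k$. Mukerjee (1988) used Nadaraya–Watson weights, which for $d=1$ preserve monotonicity exactly when $k$ is log-concave [Pinelis (2020)]. They do not do so for $d\ge2$. With two incomparable design points every data vector is isotonic, so the weights would have to be constant. For this reason we use the convolution (2.1).

Our assumptions are the following.

**(2.2)** The error $\varepsilon_1$ is independent of $X_1$ and has mean $0$ and variance $\sigma^2$. Its distribution function $F$ satisfies $0<F<1$ on $\mathbb R$ and has a density with $F'\ge c_F\min(F,1-F)$ for some $c_F>0$.

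**(2.3)** The function $m$ is nondecreasing on $Q$ and $g$ is bounded. On an open set containing the compact set $I\subset(0,1)^d$, both $m$ and $g$ are $C^2$, and $g,\partial_1m,\dots,\partial_dm$ are positive.

The condition on $F$ holds for every positive log-concave density, including the normal, Laplace and logistic densities. It implies exponential tails.

Call $x$ an *$A$-regular point* if $|m|\le A$ and $g\le A$ on $Q$ and if the ball of radius $1/A$ about $x$ lies in $Q$ and has the following property. On it, $m$ and $g$ have continuous first and second derivatives bounded by $A$, and $g$ and all the $\partial_jm$ are at least $1/A$. Under (2.3) all points near $I$ are $A$-regular for one $A\ge1$.

We write $\lambda=\lambda_n$ and $\mathbf 1=(1,\dots,1)$. The symbol $P_n$ denotes an average over the sample, and $Pf=\int fg$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Section 3 they depend only on $d$, $F$ and $A$.

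## 3. Bias of the isotonic regression

We first collect some properties of (1.1). It is nondecreasing and Lipschitz in each $Y_j$. The residuals $r_i=Y_i-\theta_i$ satisfy

$$\sum r_if_i\le0\quad\text{for isotonic }(f_i),\qquad \sum r_i\chi(\theta_i)=0\quad\text{for every function }\chi\tag{3.1}$$

[Robertson, Wright and Dykstra (1988), Chapter 1]. Hence, for every upper set $U$, lower set $\Lambda$ and real $t$,

$$\sum_{X_i\in U,\ \theta_i\le t}r_i\ \le\ 0\ \le\sum_{X_i\in\Lambda,\ \theta_i\ge t}r_i.\tag{3.2}$$

For the first inequality, apply (3.1) to the indicators of $\{X_i\in U\text{ or }\theta_i>t\}$ and $\{\theta_i>t\}$. The second is symmetric.

For a box $B\subset Q$ of volume $|B|$, let

$$\Delta(B)=\sup_{U\text{ upper}}\big\{|(P_n-P)1_{U\cap B}|+|P_n(\varepsilon1_{U\cap B})|\big\}.$$

The next lemma is a version of the classical bound for lower layers [see Dudley (1999)]. We include a proof for completeness.

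LEMMA 3.1. *Assume* (2.2) *and $g\le A$. If $|B|\ge n^{-2/3}$, then*

$$\Pr\{\Delta(B)>C\lambda|B|^{1-1/d}\}\le Cn^{-6},\qquad E\Delta(B)^2\le C\lambda^2|B|^{2-2/d}.$$

PROOF. Let $N=n|B|$ and choose $L$ with $2^{Ld}\le N<2^{(L+1)d}$. At level $l\le L$ divide $B$ into $2^{ld}$ congruent cells. Let $U_l$ be the union of the cells contained in $U$, and let $V_l$ be the union of those that meet both $U$ and its complement. Each diagonal line of cells has at most one cell in $V_l$, so $|V_l|\le d2^{-l}|B|$. The set $U\cap B$ is the disjoint union of $U_0$, the sets $U_l\setminus U_{l-1}\subset V_{l-1}$ and a subset of $V_L$.

A grid with $s^d$ cells has at most $4^{s^{d-1}}$ upper subsets, because each planar section is determined by a lattice path. So at most $\exp(C2^{l(d-1)})$ different sets occur at level $l$. Put $x_l=2^{l(d-1)}+\log n$. By Bernstein's inequality and a union bound, the following hold for all $U$ outside an event of probability $Cn^{-6}$. Level $l$ contributes at most $C\{(N2^{-l}x_l)^{1/2}+x_l\}$ to $n\Delta(B)$, and the sum of $1+|\varepsilon_i|$ over $X_i\in V_L$ is at most $C(N2^{-L}+x_L)$. Therefore

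$$n\Delta(B)\le C\Big\{\sum_{l\le L}(N2^{l(d-2)})^{1/2}+N^{1-1/d}+(N\log n)^{1/2}+\log^2n\Big\}\le Cn\lambda|B|^{1-1/d}.$$

The moment bound follows from $\Delta(B)\le1+P_n|\varepsilon|$ and the Cauchy–Schwarz inequality. □

Let $\|f\|_B$ be the infimum of the numbers $s$ such that, on $B$, $f$ is a difference of two nondecreasing functions bounded in absolute value by $s$. Then $\|f_1f_2\|_B\le C\|f_1\|_B\|f_2\|_B$, and $\|f\|_B\le C\{\sup_B|f|+\operatorname{Lip}(f)\operatorname{diam}B\}$. Integration over level sets gives

$$|(P_n-P)(f1_B)|+|P_n(\varepsilon f1_B)|\le C\|f\|_B\,\Delta(B).\tag{3.3}$$

A bar will denote truncation to an interval $[-H,H]$. We also write

$$\theta(x)=\max\{\theta_i:X_i\le x\},\qquad x\in\mathbb R^d,$$

with $\max\emptyset=-\infty$. Thus $m_n^*\ge\theta$ on $Q$. If $m$ is nondecreasing and $|m|\le H-1$, then

$$-P_n(rm)+P_n(\bar\theta-m)^2+P_n|\theta-\bar\theta|\ \le\ P_n\{\varepsilon(\bar\theta-m)\}\ \le\ CH\Delta(Q),\tag{3.4}$$

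and the three terms on the left are nonnegative. Indeed, (3.1) gives

$$0\le-P_n(rm)=P_n\{r(\bar\theta-m)\}=P_n\{\varepsilon(\bar\theta-m)\}-P_n\{(\theta-m)(\bar\theta-m)\},$$

and $(\theta-m)(\bar\theta-m)\ge(\bar\theta-m)^2+|\theta-\bar\theta|$.

LEMMA 3.2. (a) *The vector $(\bar\theta_i)$ is the projection of $(Y_i)$ on the polyhedron of isotonic vectors with entries in $[-H,H]$. Adding the observation $(x,\bar\theta(x))$ to the sample does not change the function $\bar\theta$.*

(b) *Under* (2.2) *there is a $K=K(H,F)$ such that, for every Lipschitz function $G$ that vanishes somewhere in $[-2H,2H]$,*

$$E|G(\varepsilon_1)|\le KE|G'(\varepsilon_1)|,\qquad EG(\varepsilon_1)^2\le KEG'(\varepsilon_1)^2.$$

PROOF. (a) For $(f_i)$ in the polyhedron, (3.1) gives

$$\sum(Y_i-\bar\theta_i)(f_i-\bar\theta_i)=\sum r_if_i+\sum(\theta_i-\bar\theta_i)(f_i-\bar\theta_i)\le0,$$

which characterizes the projection. In the enlarged sample, the old function $\bar\theta$ minimizes the old sum of squares and leaves no residual at $x$. So it gives the new projection, and the maximum that defines $\bar\theta(\cdot)$ is unchanged.

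(b) By (2.2) there is a $K_0$ with $1-F\le K_0F'$ on $[-2H,\infty)$ and $F\le K_0F'$ on $(-\infty,2H]$. If $G(u)=0$ and $|u|\le 2H$, then

$$E|G(\varepsilon_1)|\le\int_u^\infty|G'|(1-F)+\int_{-\infty}^u|G'|F\le K_0E|G'(\varepsilon_1)|.$$

Apply the same calculation to $G^2$ and use the Cauchy–Schwarz inequality. □

The next lemma shows that a change in the design density can be compensated by a proportional shift of the regression function.

LEMMA 3.3. *Assume* (2.2). *Let $E_j$, $j=0,1$, denote expectation under the design density $g_j$ and the regression function $f_j$, where $-H\le f_0\le f_1\le H$. Suppose that*

$$(f_1-f_0)\min(g_0,g_1)\ge K|g_1-g_0|.\tag{3.5}$$

*Then $E_1\chi(\bar\theta(x_0))\ge E_0\chi(\bar\theta(x_0))$ for every $x_0$ and every nondecreasing Lipschitz function $\chi$ on $[-H,H]$.*

PROOF. It suffices to change the law of one observation while the other $n-1$ are held fixed. Let $G_x(y)$ be the change in $\chi(\bar\theta(x_0))$ when $(x,y)$ is added to those $n-1$ observations. This function is nondecreasing and Lipschitz in $y$. By Lemma 3.2(a) it vanishes somewhere in $[-H,H]$.

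Let $g_t$ and $f_t$, $0\le t\le1$, be the linear interpolations. The derivative in $t$ of $\int g_t(x)\,EG_x(f_t(x)+\varepsilon_1)\,dx$ is

$$\int\big\{(g_1-g_0)\,EG_x(f_t+\varepsilon_1)+g_t(f_1-f_0)\,EG_x'(f_t+\varepsilon_1)\big\}\,dx.$$

The integrand is nonnegative by Lemma 3.2(b) and (3.5). □

We can now prove the first main result.

THEOREM 3.4. *Assume* (2.2). *If $m$ is nondecreasing and $x_0$ is an $A$-regular point, then*

$$|Em_n^*(x_0)-m(x_0)|\le C\lambda_n,\qquad E\{m_n^*(x_0)-m(x_0)\}^2\le C\lambda_n.\tag{3.6}$$

*The same bounds hold for the truncation $\bar m_n^*$ at $H=A+2$, and*

$$E\{m_n^*(x_0)-\bar m_n^*(x_0)\}^2\le C\lambda_n^2.\tag{3.7}$$

PROOF. Except with exponentially small probability, at least $cn$ design points lie above $x_0$ and at least $cn$ lie below it. In that case monotonicity and (3.4) give $|m_n^*(x_0)-\bar m_n^*(x_0)|\le C\Delta(Q)$. Since always $|m_n^*|\le A+\max|\varepsilon_i|$, (3.7) follows from Lemma 3.1.

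It remains to prove that

$$E\bar\theta(x_0)-m(x_0)\ge-C\lambda,\qquad E\{m(x_0)-\bar\theta(x_0)\}_+^2\le C\lambda.\tag{3.8}$$

Indeed $\bar m_n^*\ge\bar\theta$, and the bounds in the other direction follow on replacing $(X_i,Y_i)$ by $(\mathbf 1-X_i,-Y_i)$.

*Step 1. Reduction to a locally constant density.* Let $p=\nabla m(x_0)$ and $q=\nabla\log g(x_0)$, and introduce the coordinates

$$y_j=p_j\int_0^{x_j-x_{0j}}e^{q_js}\,ds.$$

This change preserves the order and maps $Q$ onto a box. After rescaling, the preceding lemmas apply on any box. In the new coordinates the regression function $f_1$ has gradient $\mathbf 1$ at $0$. The design density $g_1$ is bounded and satisfies $|g_1(y)-h|\le C|y|^2$ near $0$, where $h=g(x_0)/\prod p_j$.

For a small constant $w$, define a density $g_0$ as follows. It equals $h$ for $|y|\le w/2$ and $g_1$ for $|y|>w$. In between it equals $g_1+\kappa$, where the constant $\kappa=O(w^2)$ makes the total mass $1$. Then $|g_1-g_0|\le C_1|y|^2\,1(|y|\le w)$, with $C_1$ independent of $w$. Put

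$$f_0(y)=f_1(y)-2KC_1h^{-1}\min(|y|^2,w^2).$$

Fix $w$ so small that $\min(g_0,g_1)\ge h/2$ for $|y|\le w$, that $|f_0|\le H-1$ and that $f_0$ is nondecreasing. The last is possible because the partial derivatives of $f_1$ exceed $1/2$ near $0$.

Condition (3.5) now holds, and $f_0(0)=m(x_0)$. Apply Lemma 3.3 with $\chi(t)=t$ and with $\chi(t)=-\{m(x_0)-t\}_+^2$. It shows that it is enough to prove (3.8) for the model $(g_0,f_0)$.

Write $\theta'$ for the function $\theta(\cdot)$ in this model, and put $Z=\bar\theta'(0)-f_0(0)$. For some $A_1$,

$$\Big|f_0(y)-f_0(0)-\sum y_j\Big|\le A_1|y|^2,\qquad|y|\le w/2.\tag{3.9}$$

Below, $a>0$ is a constant that is sufficiently small in terms of $d$, $w$, $h$ and $A_1$.

Let $z_j$ be the point whose $j$th coordinate is $6da$ and whose other coordinates are $-2a$. Let

$$\Omega=\{\theta'(z_j)>\theta'(0)\text{ for }1\le j\le d\}.$$

By (3.9), $f_0(z_j)-f_0(0)\ge3da$. So if $\Omega$ fails, then $|\bar\theta'-f_0|\ge a$ at one of the points $0,z_1,\dots,z_d$. By monotonicity, $|\bar\theta'-f_0|\ge a/2$ then holds on a cube of fixed size just above or just below that point. Each of these finitely many cubes contains $cn$ design points, except with exponentially small probability. Hence (3.4) and Markov's inequality give

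$$\Pr(\Omega^c)\le C\lambda.\tag{3.10}$$

*Step 2. The reference problem.* Let $\gamma(v)=(v_1\cdots v_d)^{1/d}$ and $\mu=\min(d\gamma,1)$. Let $V_1,\dots,V_n$ be uniform on $B_0=[0,h^{-1/d}]^d$, so that their density is $h$, and let the responses be $\mu(V_i)+\varepsilon_i$. For the rest of the proof $\theta$, $r$, $P_n$ and $P$ refer to this problem. Put $e=\bar\theta-\mu$.

By (3.3), (3.4) and Lemma 3.1, $E\int_{B_0}e^2\le C\lambda$. Let $M(u)$ be the supremum of $|e(u)|$ and of the averages of $|e|$ over the segments in $B_0$ that join $u$ to points $u+t\mathbf 1$, $t\ne0$. The Hardy–Littlewood maximal inequality, applied on each line parallel to $\mathbf 1$, gives

$$E\int_{B_0}M(u)^2\,du\le C\lambda.\tag{3.11}$$

Fix a smooth probability density $\psi$ supported in $J=[a,2a]^d$. On $J$ we have $\partial_j\mu\ge1/2$, so both functions $\mu\pm c\psi$ are nondecreasing for some $c>0$. By (3.1) and (3.4),

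$$c|P_n(r\psi)|\le-P_n(r\mu)\le C\Delta(B_0).$$

At the design points $e=\varepsilon-r+(\bar\theta-\theta)$, and $EP_n(\varepsilon\psi)=0$. Using (3.4) for the term $\bar\theta-\theta$ and (3.3) to pass from $P_n$ to $P$, we obtain

$$\Big|E\int\psi(u)e(u)\,du\Big|\le C\lambda.\tag{3.12}$$

*Step 3. The barrier.* Fix $u\in J$ and define $y=\tau_u(v)$ by

$$y_j=\gamma(u)(v_j-u_j)/u_j.$$

This map preserves both order and volume, and it sends $u$ to $0$. Let $R_u=[-\gamma(u),6da]^d$. For small $a$ we have $R_u\subset\{|y|\le w/2\}$ and $\tau_u^{-1}R_u\subset[0,14da]^d\subset B_0$, and $\mu=d\gamma$ on $[0,14da]^d$.

Let $y=\tau_u(v)\in R_u$. Put $\rho=\max y_j-\min y_j$, and let $2t$ be the distance from $0$ to the interval $[\min y_j,\max y_j]$. Then $t\le3da$. Since $u_j/\gamma(u)\ge1/2$,

$$t>0\quad\text{implies}\quad v\ge u+t\mathbf 1\ \text{ or }\ v\le u-t\mathbf 1.\tag{3.13}$$

The numbers $s_j=\gamma(u)+y_j$ lie in $[0,7da]$ and have geometric mean $\gamma(v)$. Replace the largest and the smallest of them by their geometric mean, and apply the inequality between the arithmetic and geometric means. This gives

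$$d\gamma(v)\le\sum s_j-\big(\sqrt{\max s_j}-\sqrt{\min s_j}\big)^2\le d\gamma(u)+\sum y_j-\frac{\rho^2}{28da}.$$

Also $|y|^2\le d(2t+\rho)^2\le8dt^2+2d\rho^2$. For small $a$, (3.9) therefore yields

$$f_0(y)-f_0(0)\ge\mu(v)-\mu(u)-C_0t^2,\qquad C_0=8dA_1.\tag{3.14}$$

We also take $a$ so small that $3daC_0\le1/4$.

*Step 4. The coupling.* The design of the model $(g_0,f_0)$ and the points $\tau_u(V_i)$ both have density $h$ on $R_u$. We can thus couple the two samples so that they have the same errors, and so that the $i$th design points coincide whenever either of them lies in $R_u$. We claim that

$$Z\ge e(u)-CM(u)^2-C1_{\Omega^c}.\tag{3.15}$$

Since $Z$ and $e$ are bounded, we may assume that $\Omega$ occurs and that $|e(u)|<1$. Then $\theta(u)=\bar\theta(u)$, and $\theta(u)=\theta(V_j)$ for some $V_j\le u$. Consider the upper and lower sets

$$U=\tau_u\{v:\theta(v)\ge\theta(u)\},\qquad\Lambda=\{y:\theta'(y)\le\theta'(0)\}.$$

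Every point of $U$ lies above $-\gamma(u)\mathbf 1$. If such a point has a coordinate exceeding $6da$, it lies above some $z_l$ and hence outside $\Lambda$. So $U\cap\Lambda\subset R_u$, where the two designs coincide.

Let $D$ index the design points $y^{(i)}=\tau_u(V_i)$ in $U\cap\Lambda$. It contains $j$. Applying (3.2) to each of the two samples, we get

$$|D|\,\theta'(0)\ge\sum_D\theta'(y^{(i)})\ge\sum_D\{f_0(y^{(i)})+\varepsilon_i\}\ge\sum_D\{f_0(y^{(i)})+\theta(V_i)-\mu(V_i)\}.$$

Thus $\theta'(0)$ is at least one of the terms in the last sum. Let $v$ be the corresponding point $V_i$, and let $t$ be as in Step 3. Since $\theta(v)\ge\bar\theta(v)\ge\bar\theta(u)$, (3.14) gives

$$\theta'(0)-f_0(0)\ge e(u)+\{\bar\theta(v)-\bar\theta(u)\}-C_0t^2,\tag{3.16}$$

and the term in braces is nonnegative. If $t\le8M(u)$, the right side is at least $e(u)-64C_0M(u)^2$.

Suppose that $t>8M(u)$. The derivative of $d\gamma$ in the direction $\mathbf 1$ is $\sum_l\gamma(v)/v_l\ge1$. If $v\ge u+t\mathbf 1$, then

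$$\bar\theta(v)\ge\frac1t\int_0^t\bar\theta(u+s\mathbf 1)\,ds\ge\mu(u)+\frac t2-M(u)\ge\bar\theta(u)+\frac t4\ge\bar\theta(u)+C_0t^2,$$

so the right side of (3.16) is at least $e(u)$. If $v\le u-t\mathbf 1$, the same argument gives $\bar\theta(v)\le\bar\theta(u)-t/4$, which is impossible. By (3.13) there is no other case.

Hence $\theta'(0)-f_0(0)\ge e(u)-64C_0M(u)^2$. The right side is less than $1$, so the inequality survives truncation of $\theta'(0)$. This proves (3.15).

*Step 5. Averaging.* The coupling depends on $u$, but the law of each sample does not. By (3.10), (3.15) and the boundedness of $M$, for every $u\in J$,

$$EZ\ge Ee(u)-CEM(u)^2-C\lambda,\qquad E(-Z)_+^2\le CEM(u)^2+C\lambda.$$

Integrate both inequalities against $\psi(u)$ and use (3.11) and (3.12). This proves (3.8) and completes the proof of the theorem. □

## 4. Asymptotic normality

Define the remainder $R_n$ by

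$$m_n(x)=(k_b*m)(x)+\frac1n\sum_{i=1}^n\frac{k_b(x-X_i)}{g(X_i)}\,\varepsilon_i+R_n(x).\tag{4.1}$$

In the next theorem $k$ need not be a density.

THEOREM 4.1. *Assume* (2.2) *and* (2.3). *Let $k$ be $C^2$ with compact support, and suppose that $b_n\to0$ and $\liminf b_n^2/\lambda_n>0$. Then, for large $n$,*

$$\sup_{x\in I}ER_n(x)^2\le C\Big(\lambda_n^2+\frac{\lambda_n}{nb_n^{d+2}}\Big).\tag{4.2}$$

PROOF. Fix $x\in I$ and let $\varphi(t)=k[(x-t)/b]/g(t)$. This function is supported in a cube $B$ about $x$ with side $Cb$, and its derivatives of order $j\le2$ are bounded by $Cb^{-j}$.

For $|\delta|\le b^2$ consider the data $Y_i^\delta=Y_i+\delta\varphi(X_i)$, whose regression function is $m^\delta=m+\delta\varphi$. The perturbation has gradient $O(b)$ and bounded second derivatives. So for large $n$ the function $m^\delta$ is nondecreasing, and every point of $B$ is $A$-regular for it, with one $A$ for all $x$ and $\delta$.

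Take $H=A+2$. Let $e_\delta$ be the function $\bar m_n^*$ computed from these data, minus $m^\delta$. Put

$$S_\delta=P_n\{\varphi(\varepsilon-e_\delta)\},\qquad D_\delta=(P_n-P)(\varphi e_\delta).$$

Then

$$P(\varphi e_\delta)-P_n(\varphi\varepsilon)=-S_\delta-D_\delta.\tag{4.3}$$

We have $\|\varphi\|_B\le C$. By monotonicity, $\|e_\delta\|_B\le C\{b+|e_\delta(x^-)|+|e_\delta(x^+)|\}$, where $x^-$ and $x^+$ are the lowest and highest corners of $B$. Theorem 3.4 gives $E\|e_\delta\|_B^2\le C(b^2+\lambda)\le Cb^2$. Since $D_\delta$ is bounded and $|B|\ge cn^{-1/2}$, (3.3) and the tail bound in Lemma 3.1 give

$$ED_\delta^2\le C\lambda^2b^{2d}.\tag{4.4}$$

The bias bound in Theorem 3.4 gives $|EP(\varphi e_\delta)|\le C\lambda b^d$. Hence, by (4.3),

$$|ES_\delta|\le C\lambda b^d,\qquad|\delta|\le b^2.\tag{4.5}$$

We next deduce a bound on the variance from (4.5). We have

$$nS_\delta=\sum\varphi(X_i)(Y_i^\delta-\bar\theta_i^\delta),$$

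where $\bar\theta^\delta$ is the projection of $Y^\delta$ on the polyhedron of Lemma 3.2(a). Given the design, $Y^\delta-\bar\theta^\delta$ is a continuous, piecewise affine function of $Y^\delta$, and on each piece its linear part $\Pi$ is an orthogonal projection. Thus $S_\delta$ is nondecreasing and Lipschitz in $\delta$. Writing $\varphi$ also for the vector $(\varphi(X_i))$, we have almost surely

$$\sum_i\Big(\frac{\partial(nS_\delta)}{\partial Y_i}\Big)^2=|\Pi\varphi|^2=\varphi^{\mathsf T}\Pi\varphi=\frac{\partial(nS_\delta)}{\partial\delta}.\tag{4.6}$$

Let $W_i$ be the sum corresponding to $nS_\delta$ for the sample without its $i$th observation. The Efron–Stein inequality gives $\operatorname{Var}(nS_\delta)\le\sum_iE(nS_\delta-W_i)^2$ [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. Hold everything except $\varepsilon_i$ fixed. By Lemma 3.2(a), $nS_\delta-W_i$ vanishes for some value of $Y_i^\delta$ in $[-H,H]$. Lemma 3.2(b) and (4.6) therefore give

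$$\operatorname{Var}S_\delta\le\frac Kn\,E\frac{\partial S_\delta}{\partial\delta}.$$

Integrating in $\delta$ and using (4.5), we obtain

$$\int_{-b^2}^{b^2}\operatorname{Var}S_\delta\,d\delta\le C\lambda b^d/n.$$

So there are nonrandom $\delta_-\in[-b^2,0]$ and $\delta_+\in[0,b^2]$ at which the variance is at most $C\lambda b^{d-2}/n$. Since $S_{\delta_-}\le S_0\le S_{\delta_+}$, another use of (4.5) gives

$$ES_0^2\le ES_{\delta_-}^2+ES_{\delta_+}^2\le C(\lambda^2b^{2d}+\lambda b^{d-2}/n).\tag{4.7}$$

Finally, by (4.3),

$$R_n(x)=-b^{-d}(S_0+D_0)+\{k_b*(m_n^*-\bar m_n^*)\}(x).$$

The result follows from (3.7), (4.4) and (4.7). □

THEOREM 4.2. *Assume* (2.2) *and* (2.3). *Let $k$ be a symmetric $C^2$ density with compact support and covariance matrix $\Sigma$, and let $x\in I$.*

(a) *Let $d=2$ or $3$. If $b_n^2/\lambda_n\to\infty$ and $nb_n^d\lambda_n^2\to0$, then*

$$(nb_n^d)^{1/2}\{m_n(x)-(k_b*m)(x)\}\to_dN\Big(0,\ \frac{\sigma^2}{g(x)}\int k^2\Big).\tag{4.8}$$

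*In particular, if $b_n=\beta n^{-1/(d+4)}$ with $\beta>0$, then*

$$n^{2/(d+4)}\{m_n(x)-m(x)\}\to_dN\Big(\frac{\beta^2}2\operatorname{tr}\{\Sigma\nabla^2m(x)\},\ \frac{\sigma^2}{\beta^dg(x)}\int k^2\Big).\tag{4.9}$$

(b) *If the conditions of* (a) *hold and $k$ is $C^3$, then*

$$(nb_n^{d+2})^{1/2}\{\nabla m_n(x)-(k_b*\nabla m)(x)\}\to_dN\Big(0,\ \frac{\sigma^2}{g(x)}\int\nabla k\,\nabla k^{\mathsf T}\Big).$$

(c) *For any $d\ge2$, if $b_n=\max\{n^{-1/(d+4)},n^{-1/(2d)}\}$, then*

$$\sup_{x\in I}E\{m_n(x)-m(x)\}^2=\begin{cases}O(n^{-4/(d+4)}),&d\le4,\\ O(n^{-2/d}),&d\ge5.\end{cases}$$

PROOF. Under the conditions of (a), $b\to0$, and (4.2) gives $nb^dER_n(x)^2\to0$. Lyapunov's theorem applied to the sum in (4.1) proves (4.8). The bandwidth $\beta n^{-1/(d+4)}$ satisfies both conditions when $d\le3$. Taylor's formula gives

$$(k_b*m)(x)-m(x)=\tfrac12b^2\operatorname{tr}\{\Sigma\nabla^2m(x)\}+o(b^2),$$

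and (4.9) follows.

For (b), note that $\partial_jm_n=b^{-1}(\partial_jk)_b*m_n^*$. Apply Theorem 4.1 to the kernels $\partial_jk$ and use the Cramér–Wold device.

For (c), (4.1) and (4.2) bound the mean squared error by $C\{b^4+(nb^d)^{-1}+\lambda^2\}$. □

REMARK 4.3. The bias and variance in (4.9) are those of the local linear estimator with the same kernel and bandwidth [Ruppert and Wand (1994)]. They do not depend on how the fit is extended from the design points. The bandwidths allowed in (a) are

$$n^{-1/4}(\log n)^{1/2}\ll b_n\ll(\log n)^{-1}\quad(d=2),\qquad n^{-1/6}\ll b_n\ll n^{-1/9}\quad(d=3).$$

For $d=4$ the two ends of the corresponding range meet at $n^{-1/8}$.

## 5. A lower bound for the bias

We now show that the term $\lambda_n^2$ in (4.2) cannot be reduced when $d\ge3$.

THEOREM 5.1. *Let $d\ge3$ and $g\equiv1$, and assume* (2.2). *There are a concave $C^\infty$ function $m$ with positive partial derivatives on $Q$, a closed cube $I\subset(0,1)^d$ and a $c>0$ with the following property. For every choice of the extension $m_n^*$, every symmetric density $k$ with compact support and every nonrandom sequence $b_n\to0$, each of the integrals*

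$$\int_I(Em_n^*-m)^2,\qquad\int_I(Em_n-k_b*m)^2,\qquad\int_I(Em_n-m)^2\tag{5.1}$$

*is at least $cn^{-2/d}$ for all large $n$.*

PROOF. Let $1/\eta$ be a large integer and put

$$m(x)=-\eta\log\sum_je^{-x_j/\eta},\qquad \ell(x)=\frac14+\sum_jx_j^{d+2}.$$

In this proof the constants do not depend on $\eta$, although the meaning of "large $n$" may. The function $m$ is concave, $0<\partial_jm\le1$, and $0\le\min_jx_j-m(x)\le\eta\log d$. We take $H=3$.

Let $\varphi_0=(m-\ell)_+$ and $\varphi=k_b*\varphi_0$. Both are bounded and Lipschitz, uniformly in $\eta$, and $\varphi_0$ vanishes outside $I=[1/4,(3/4)^{1/(d+2)}]^d$. Put $f=m-\varphi/2$. Near $I$,

$$f=\big(m-\tfrac12k_b*m\big)+\tfrac12k_b*\min(m,\ell).$$

For large $n$ both terms are nondecreasing there, so $f$ is nondecreasing on $Q$. At the center of $Q$ we have $\ell\le3/8$, so $\ell<m$ on a fixed neighborhood of the center. Hence $\partial_jf\ge c_0>0$ for all $j$ on a cube $J$ about the center, where $J$ and $c_0$ do not depend on $\eta$.

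We first show that, for large $n$,

$$E|P_n\{\varepsilon(\bar m_n^*-m)\}|+E|(P_n-P)\{\varphi(m_n^*-m)\}|\le C\eta^{1-1/d}\lambda.\tag{5.2}$$

Divide $Q\setminus[\eta,1-\eta]^d$ into $2d$ boxes. On them $\varphi=0$ and $\|\bar m_n^*-m\|_B\le3$. Divide each set

$$\{x\in[\eta,1-\eta]^d:\ i\eta\le\min_jx_j<(i+1)\eta\}$$

into at most $d$ boxes, according to the first coordinate that is less than $(i+1)\eta$. Apart from null sets this gives at most $d/\eta$ inner boxes, and $m$ varies by at most $C\eta$ on each. Theorem 3.4, applied at the two extreme corners of an inner box $B$, shows that $\|m_n^*-m\|_B$ and $\|\bar m_n^*-m\|_B$ have second moments at most $C\eta^2$ for large $n$. All the boxes have volume at most $\eta$. So (5.2) follows from (3.3), Lemma 3.1 and the Cauchy–Schwarz inequality.

Next we perturb $f$ in the direction of the errors. Let $\rho_i$ be the smaller of $\lambda$ and the distance from $X_i$ to the nearest other design point. Let $J'$ be the cube concentric with $J$ and of half its side, and put

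$$\xi_i=\tfrac12c_0\,\rho_i\operatorname{sgn}(\varepsilon_i)\,1(X_i\in J').$$

If $X_i\le X_j$ are distinct and one of them lies in $J'$, then for large $n$

$$f(X_j)-f(X_i)\ge c_0\min(\lambda,|X_j-X_i|)\ge|\xi_i|+|\xi_j|.$$

So $(f(X_i)+\xi_i)$ is isotonic, and (3.1) gives

$$\tfrac12P_n(r\varphi)\ge P_n(rm)+P_n(r\xi).\tag{5.3}$$

Given $X_i$, the probability that $\rho_i<\lambda/4$ is at most $n(\lambda/2)^d\le1/2$. Hence $EP_n(\varepsilon\xi)\ge c_1\lambda$ for some $c_1>0$. By (3.4), $E|P_n\{(\theta-m)\xi\}|=O(\lambda^{3/2})$. By (3.4) and (5.2), $EP_n(rm)\ge-C\eta^{1-1/d}\lambda$. Also $EP_n(r\varphi)=EP_n\{\varphi(m-m_n^*)\}$.

Take expectations in (5.3) and use (5.2) once more. Since $k$ is symmetric,

$$\int\varphi_0\,(k_b*m-Em_n)=E\int\varphi\,(m-m_n^*)\ge\{2c_1-C\eta^{1-1/d}-o(1)\}\lambda.$$

Fix $\eta$ so small that the right side is eventually at least $c_1\lambda$. The Cauchy–Schwarz inequality then gives the bound for the second integral in (5.1). By concavity $k_b*m\le m$ on $I$, so $\int\varphi_0(m-Em_n)\ge c_1\lambda$ as well, which gives the bound for the third. The same proof with $\varphi=\varphi_0$ gives the bound for the first. □

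REMARK 5.2. For $d\ge5$, the order $n^{-2/d}$ exceeds the optimal order $n^{-4/(d+4)}$, and the second bound in Theorem 4.2(c) is sharp. For $d=4$ and $b_n\asymp n^{-1/8}$, the remainder $R_n$ in this example is, in integrated mean square, of the same order as the stochastic term in (4.1). Isotonization is then no longer negligible, although the rate is unaffected.

We have not found the limit distribution for $d\ge4$. The coupling in Theorem 3.4 uses a random design, an error law that does not depend on $x$, and positive partial derivatives. Lattice designs, heteroscedastic errors and flat directions are therefore not covered.
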